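\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pol}{Pol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title[Convergence rates for the Stratonovich chaos expansion]{Convergence rates for the Stratonovich chaos expansion from the moments of the realized volatility}
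\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neufeld and Schmocker showed that the iterated Stratonovich integrals of an exponentially integrable continuous semimartingale span a dense subspace of $L^p$. In this paper, we determine how fast the error decays with the order $N$ of the expansion. Suppose that $S=(1+T+\tr\langle X\rangle_T)^{1/2}$ has all moments and that the drift of $X$ satisfies an energy bound, which is void for martingales. Put $\nu_N=\sum_{q=1}^N\|S\|_{L^q}^{-1}$. Then the best $L^p$-error of order $N$ is $O(\nu_N^{-r/2})$ for $r$-H\"older functions of finitely many prices or averages, and $O(\nu_N^{-1/2}\log^3(e+\nu_N))$ for Lipschitz functionals of the whole path. For every prescribed moment growth, some martingale attains the first rate in the worst case over payoffs. In the Heston model with Feller's condition and imperfect correlation, the worst-case error for Lipschitz functions of the terminal log-price has exact order $N^{-1/4}$. The bounds carry over to $L^p$-hedging when the diffusion matrix is a polynomial of degree at most two in the traded assets.
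\end{abstract}

\maketitle

\section{Introduction}

We study how well a financial derivative $G$ can be approximated by iterated Stratonovich integrals of order at most $N$, in a market described by a $d$-dimensional continuous semimartingale $X=(X_t)_{t\in[0,T]}$. Neufeld and Schmocker \cite[Theorem~4.2]{NS} proved that the $L^p$-error tends to zero as $N\to\infty$ if $X$ is exponentially integrable and if its quadratic variation and the total variation of its drift have all moments. From this they derived a hedging method. Their proof uses the Hahn--Banach theorem and does not say which order is needed for a given accuracy.

We answer this question by a bound that holds for every $N$ and a matching lower bound. The rate is governed by the moments of a single random variable, the realized volatility. The volatility process itself may be path-dependent, degenerate or driven by hidden factors, and $\langle X\rangle$ need not be absolutely continuous.

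Chaos expansions go back to Wiener and It\^o \cite{Ito}, and were extended to other martingales in, e.g., \cite{NuS,Jam,DTE}. For the signature of a rough path, $L^p$-density was recently proved under an exponential moment condition in \cite{CP}, and for expected signatures with infinite radius of convergence in \cite{CFLLOT}. These results are qualitative. Rates are known under additional structure: for the Wiener chaos expansion of solutions to stochastic differential equations \cite{HPS}, for a smooth class of functionals of It\^o diffusions \cite{HSSWZ}, and for signature expansions with suitably summable coefficients \cite{ABPR}. The last two papers truncate the signature, which also restricts the dependence of the integrands on time. Their rates are therefore not directly comparable with ours. As in \cite{NS}, we restrict only the order.

In one variable, our question belongs to the theory of weighted polynomial approximation, see \cite{Lub}. There, Gaussian tails give the rate $N^{-1/2}$ for Lipschitz functions, whereas two-sided exponential tails give only a logarithmic rate \cite{FGR}. One might thus expect a logarithmic rate in affine stochastic volatility models. The rate is in fact algebraic, because the iterated integrals of order two already approximate the quadratic variation.

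\subsection{Overview of the main results}

Let $\cE_{N,p}(G)$ be the $L^p$-distance, $p\in[1,\infty)$, from $G$ to the span of the iterated Stratonovich integrals of order at most $N$, and put
\begin{equation}\label{EqNu}
S:=\big(1+T+\tr\langle X\rangle_T\big)^{1/2},\qquad \nu_N:=\sum_{q=1}^N\frac1{\|S\|_{L^q(\PP)}}.
\end{equation}
We suppose that $S$ has all moments and that the drift satisfies an energy bound (Assumption~\ref{Ass}). The latter holds for martingales and for drifts of linear growth. Our first main result (Theorem~\ref{ThmRate}) states that
\begin{equation}\label{EqIntro}
\cE_{N,p}(F(X))\le C\,\frac{\log^3(e+\nu_N)}{\sqrt{\nu_N}}\qquad\text{and}\qquad\cE_{N,p}(f(Y))\le C\nu_N^{-r/2}.
\end{equation}
Here $F$ is Lipschitz for the supremum norm, $f$ is H\"older of order $r\le N$, and $Y$ consists of finitely many stochastic integrals with bounded deterministic integrands.

If $\|S\|_{L^q(\PP)}=O(q^\kappa)$ with $\kappa\in[0,1)$, the second bound is $O(N^{-r(1-\kappa)/2})$. All example models that are shown to satisfy the assumption of \cite{NS} have $\kappa\le1/2$. For $\kappa>1/2$, we also cover models without exponential moments. Under the assumption of \cite{NS} alone, our method gives the rate $(\log N)^{-r}$ for payoffs depending on finitely many dates (Proposition~\ref{PropLog}). This recovers their density theorem and is the best possible rate in that generality.

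Our second main result is that the second bound in \eqref{EqIntro} is optimal in the worst case over payoffs and models, for every prescribed growth of the moments of $S$ (Theorem~\ref{ThmSharp}). Hence the first bound is optimal up to its logarithmic factor. The worst case is not confined to artificial models: in the Heston model with Feller's condition and imperfect correlation, the exact worst-case rate is $N^{-r/4}$ (Theorem~\ref{ThmHeston}).

Finally, if the diffusion matrix is a polynomial of degree at most two in $X$, the same bounds hold for the hedging strategies of \cite{NS} (Theorem~\ref{ThmHedge}).

The proof of \eqref{EqIntro} has two steps. On an event $\{S\le s\}$, we sample the path at random times drawn from the clock $t+\tr\langle X\rangle_t$. As in Bernstein's proof of the Weierstrass theorem, averaging over the sample is a polynomial operation. We then join the approximations for different $s$ by band-limited functions of $S$, and control these by Bang's proof of the Denjoy--Carleman theorem \cite{Bang}. This second step is a quantitative counterpart of the reduction of moment problems to fibres, see \cite{PS}.

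\subsection{Outline}

Section~\ref{SecSetting} describes the models, and Section~\ref{SecInt} relates iterated integrals to polynomials. The upper bounds and the application to hedging are stated in Section~\ref{SecChaos}, and the lower bounds in Section~\ref{SecOpt}. All proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}

On $\R^k$ we write $\|\cdot\|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms. For paths, $\|x\|_\infty:=\sup_t\|x_t\|$ and $x^*_t:=\sup_{u\le t}\|x_u\|$. For random variables, $\|\cdot\|_q$ is the norm of $L^q(\PP)$, $q<\infty$. For $r>0$, $r_0:=\lceil r\rceil-1$ and $f\in C^{r_0}(\R^k)$, we set
\[
[f]_r:=\max_{|\alpha|=r_0}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^{r-r_0}},
\]
so that $[f]_1$ is the Lipschitz constant. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$. We write $x_N\asymp y_N$ if $cy_N\le x_N\le Cy_N$.

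\section{Semimartingales with controlled drift}\label{SecSetting}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. Let $X=X_0+A+M$ be a continuous $\R^d$-valued semimartingale with constant initial value $X_0$, finite variation part $A$ and local martingale part $M$, where $A_0=M_0=0$. The filtration may be larger than that of $X$. We define
\[
V_t:=\tr\langle X\rangle_t,\qquad\tau_t:=t+V_t,
\]
so that $S=(1+\tau_T)^{1/2}$.

\begin{assumption}\label{Ass}
The following two conditions hold.
\begin{enumerate}
\item $\|S\|_q<\infty$ for every $q\ge1$.
\item We have $dA_t=\lambda_t\,d\tau_t$ for some process $\lambda$, and there are $K\ge1$ and $\gamma\in\N$ such that $\Lambda:=(\int_0^T\|\lambda_t\|^2d\tau_t)^{1/2}$ satisfies $\|S^{-\gamma}\Lambda\|_q\le K\sqrt q$ for every $q\ge1$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (i) is part (iii) of \cite[Assumption~2.1]{NS}, and condition (ii) is void if $A=0$. The other two parts of the assumption in \cite{NS} ask for all moments of $\int_0^T\|dA_t\|$ and for an $\varepsilon>0$ with $\E[e^{\varepsilon\|X_t\|}]<\infty$ for all $t$. The former follows from Assumption~\ref{Ass}, since $\int_0^T\|dA_t\|\le S\Lambda$. We do not require the latter. On the other hand, \cite{NS} does not require our condition (ii).
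\end{remark}

The claims in the next two examples are verified in Section~\ref{SecProofsSetting}.

\begin{example}[Growth conditions]\label{ExGrowth}
Let $dA_t=b_t\,dt+b_t'\,dV_t$ with $\|b_t\|\le C(1+X_t^*)$ and $\|b'_t\|\le C$. Then Assumption~\ref{Ass}~(ii) holds with $\gamma=2$. If moreover $b'=0$ and $dV_t\le C(1+X_t^*)^{2\beta}dt$ for some $\beta\in[0,1)$, then
\begin{equation}\label{EqKappa}
\|S\|_q\le Cq^{\kappa}\quad\text{for all }q\ge1,\qquad\text{where }\kappa=\frac{\beta}{2-2\beta}.
\end{equation}
Bounded volatility gives $\kappa=0$. The polynomial diffusions of \cite[Example~2.3]{NS}, whose diffusion matrix grows at most linearly, have $\beta=\kappa=1/2$.
\end{example}

\begin{example}[Heston-type models]\label{ExHeston}
Consider
\begin{equation}\label{EqHeston}
dX_t=(b_0+b_1X_t+b_2v_t)\,dt+\sqrt{v_t}\,dB_t,\qquad dv_t=(c_0-c_1v_t)\,dt+\eta\sqrt{v_t}\,d\widetilde B_t,
\end{equation}
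where $b_0,b_1,b_2,c_1\in\R$, $v_0,\eta>0$, $c_0\ge\eta^2/4$, and the Brownian motions $B,\widetilde B$ have correlation $\varrho\in(-1,1)$. The restriction on $c_0$ is weaker than Feller's condition $c_0\ge\eta^2/2$. This family contains the log-price of the Heston model and the model simulated in \cite[Section~6.2]{NS}. Both $X$ and $(X,v)$ satisfy Assumption~\ref{Ass} with $\|S\|_q\le C\sqrt q$. The same holds for the Wishart model of \cite[Section~6.3]{NS}.
\end{example}

\section{Iterated Stratonovich integrals and polynomials}\label{SecInt}

In this section we only need that $V_T$ and $\int_0^T\|dA_t\|$ have all moments. By an \emph{integrand} we mean a deterministic c\`agl\`ad, hence bounded, function $g:[0,T]\to\R^d$, and we write $W(g)_t:=\int_0^tg(u)^\top dX_u$. Following \cite[Section~3]{NS}, let $J_0^\circ:=1$ and
\[
J_n^\circ(g_1\otimes\dots\otimes g_n)_t:=\int_0^tJ_{n-1}^\circ(g_1\otimes\dots\otimes g_{n-1})_u\circ dW(g_n)_u .
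\]
The chain rule gives $J_n^\circ(g^{\otimes n})_t=W(g)_t^n/n!$.

\begin{definition}
Let $\mathcal C_N$ be the linear span of all $J_n^\circ(g_1\otimes\dots\otimes g_n)_T$ with $0\le n\le N$. The \emph{truncation error} of $G\in L^p(\PP)$ is
\[
\cE_{N,p}(G):=\inf_{P\in\mathcal C_N}\|G-P\|_p .
\]
\end{definition}

Let $\Pol_N(X)$ consist of the polynomials of total degree at most $N$ in finitely many variables $X^i_t$. Let $\cH_N$ be the space of random variables that belong to the $L^q$-closure of $\Pol_N(X)$ for every $q<\infty$. The next lemma is proved in Section~\ref{SecProofsInt}.

\begin{lemma}\label{LemH}
The following statements hold.
\begin{enumerate}
\item $\cH_m\cdot\cH_n\subseteq\cH_{m+n}$, and $\langle X^i,X^j\rangle_t\in\cH_2$ for all $i,j,t$.
\item Let $H$ be left-continuous and adapted, let $H_T^*$ have all moments, and let $H_t\in\cH_n$ for all $t$. Then $\int_0^tH\,dX^i\in\cH_{n+1}$ and $\int_0^tH\,d\langle X^i,X^j\rangle\in\cH_{n+2}$.
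\item $\Pol_N(X)$ is spanned by the $J_n^\circ(g^{\otimes n})_T$ with $n\le N$ and step functions $g$. Moreover, $\mathcal C_N\subseteq\cH_N$.
\end{enumerate}
\end{lemma}

Thus $\cE_{N,p}(G)$ is also the $L^p$-distance from $G$ to $\Pol_N(X)$ and to $\cH_N$. In particular, it does not change if only diagonal tensors are admitted, as in \cite[Theorem~4.2]{NS}.

\section{Quantitative chaos expansion and $L^p$-hedging}\label{SecChaos}

The results of this section are proved in Section~\ref{SecProofsChaos}.

\subsection{Rates for the chaos expansion}

\begin{theorem}[Quantitative chaos expansion]\label{ThmRate}
Let $X$ satisfy Assumption~\ref{Ass}, let $p\in[1,\infty)$, and let $\nu_N$ be given by \eqref{EqNu}.
\begin{enumerate}
\item Let $F:C([0,T];\R^d)\to\R$ satisfy $|F(x)-F(y)|\le w(\|x-y\|_\infty)$ for a concave non-decreasing function $w$. Then, for every $N\in\N$,
\[
\cE_{N,p}(F(X))\le C\,\|S^{\gamma+2}\|_{2p}\ w\left(\frac{\log^3(e+\nu_N)}{\sqrt{\nu_N}}\right),
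\]
where $C$ depends only on $d,p,K,\gamma$.
\item Let $r>0$, let $f:\R^k\to\R$ satisfy $[f]_r<\infty$, and let $h_1,\dots,h_k$ be integrands with $\|h_i\|_\infty\le1$. Then, for every $N\ge r$,
\[
\cE_{N,p}\big(f(W(h_1)_T,\dots,W(h_k)_T)\big)\le C\,\|S^{r(\gamma+1)+1}\|_{2p}\,[f]_r\,\nu_N^{-r/2},
\]
where $C$ depends only on $k,r,p,K,\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) with $r=1$ applies to European, basket and Asian calls and puts on $X$, and part (i) applies, e.g., to lookback options. If $\|S\|_q\le Cq^\kappa$, then $\nu_N\ge cN^{1-\kappa}$ for $\kappa\in[0,1)$ and $\nu_N\ge c\log(1+N)$ for $\kappa=1$. For the three payoffs and models in \cite[Section~6]{NS}, we obtain truncation errors $O(N^{-1/2})$, $O(N^{-1/4})$ and $O(N^{-1/4})$.
\end{remark}

The next result shows what can be deduced from the assumption of \cite{NS} alone. For the logarithmic rate in one variable, see \cite{FGR,Lub}.

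\begin{proposition}\label{PropLog}
Let $X$ satisfy \cite[Assumption~2.1]{NS}, and fix $p\in[1,\infty)$, $r>0$ and $t_1,\dots,t_k\in[0,T]$. Then there is $C>0$ such that
\[
\cE_{N,p}\big(f(X_{t_1},\dots,X_{t_k})\big)\le C\,[f]_r\,\log^{-r}(1+N)
\]
for all $N\ge r$ and all $f$ with $[f]_r<\infty$. If $X_t=t\xi$, where $\xi$ has density $\frac12e^{-|x|}$, then $\sup_{[f]_r\le1}\cE_{N,p}(f(X_T))\asymp\log^{-r}(1+N)$.
\end{proposition}

Lipschitz functions of finitely many prices are dense among the $p$-integrable functionals of $X$. Hence Proposition~\ref{PropLog} implies the density statement of \cite[Theorem~4.2]{NS}. Likewise, Theorem~\ref{ThmRate} implies density whenever Assumption~\ref{Ass} holds and $\nu_N\to\infty$.

\subsection{$L^p$-hedging}

Let $\mathcal S_N$ be the set of strategies of order $N$ from \cite[Theorem~4.4]{NS}, that is,
\[
\vartheta_t=\sum_{n=1}^N\sum_{j=1}^{m_n}\frac{W(g_{n,j,0})_t^{n-1}}{(n-1)!}\,g_{n,j,1}(t)
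\]
with arbitrary $m_n\in\N$ and integrands $g_{n,j,0},g_{n,j,1}$. The following result combines Theorem~\ref{ThmRate} with the familiar invariance of polynomials under the generator of a polynomial diffusion, see \cite{FL}.

\begin{theorem}[$L^p$-hedging with a rate]\label{ThmHedge}
Let $X$ satisfy Assumption~\ref{Ass}, and let $d\langle X\rangle_t=a(X_t)\,dt$, where the entries of $a$ are polynomials of degree at most two. Then, for all $p\in[1,\infty)$, $G\in L^p(\PP)$ and $N\in\N$,
\[
\inf_{(x,\vartheta)\in\R\times\mathcal S_N}\Big\|G-x-\int_0^T\vartheta_t^\top dX_t\Big\|_p=\cE_{N,p}(G).
\]
In particular, for a polynomial diffusion with $\tr a(x)\le C(1+\|x\|)$ on its state space, this hedging error is $O(N^{-1/4}\log^3N)$ for Lipschitz functionals of the path, and $O(N^{-r/4})$ for the payoffs in Theorem~\ref{ThmRate}~(ii).
\end{theorem}

\section{Optimality of the rates}\label{SecOpt}

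The rate in Theorem~\ref{ThmRate}~(ii) is the best one that follows from bounds on the moments of $S$, whatever these bounds are. The proofs are given in Section~\ref{SecProofsOpt}.

\begin{theorem}[Optimality for every moment sequence]\label{ThmSharp}
Let $S_0\ge1$ be a random variable with all moments, and put $\nu_N^0:=\sum_{q=1}^N\|S_0\|_q^{-1}$. Then there is a real-valued continuous martingale $X$ with $\|S\|_q\le C\|S_0\|_q$ for all $q\in\N$ such that, for every $p\in[1,\infty)$ and $r>0$,
\[
\sup_{[f]_r\le1}\cE_{N,p}(f(X_T))\asymp(\nu_N^0)^{-r/2},\qquad N\ge r .
\]
\end{theorem}

\begin{theorem}[Exact rate in Heston-type models]\label{ThmHeston}
Let $(X,v)$ be as in Example~\ref{ExHeston}. Then, for every $p\in[1,\infty)$ and $r>0$,
\[
\sup_{[f]_r\le1}\cE_{N,p}(f(X_T))\asymp N^{-r/4},\qquad N\ge r .
\]
This holds both for the iterated integrals of $X$ and for those of $(X,v)$.
\end{theorem}

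\begin{remark}
Applied to the market $(X,v)$, Theorem~\ref{ThmHeston} shows that the powers of $N$ in Theorem~\ref{ThmHedge} cannot be improved. We do not know whether a logarithmic factor is needed in Theorem~\ref{ThmRate}~(i). Moreover, all our results concern the order $N$. They do not bound the number of terms of each order, or the width of the neural networks that replace the integrands in \cite{NS}.
\end{remark}

\section{Proofs}\label{SecProofs}

We use the partition $\Omega_l:=\{2^{l-1}<S\le2^l\}$, $l\ge0$. For $a\ge0$, Markov's inequality gives $\PP[\Omega_l]^{1/(2p)}\le2^{-(l-1)(a+1)}\|S^{a+1}\|_{2p}$. By H\"older's inequality and summation over $l$,
\begin{equation}\label{EqSum}
\|Y\one_{\Omega_l}\|_{2p}\le\delta\,2^{la}\ \text{ for all }l\ge0\qquad\Longrightarrow\qquad\|Y\|_p\le2^{a+2}\delta\,\|S^{a+1}\|_{2p}.
\end{equation}

\subsection{Proof of results in Section~\ref{SecSetting}}\label{SecProofsSetting}

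\begin{lemma}\label{LemLoc}
Let $h$ be predictable with $\|h_t\|\le1$, and let $s,q\ge1$. Then, with an absolute constant $C$,
\[
\Big\|\one_{\{S\le s\}}\sup_{t\le T}\Big|\int_0^th^\top dM\Big|\,\Big\|_q\le Cs\sqrt q .
\]
Under Assumption~\ref{Ass}, the same expression with $X$ in place of $M$ is at most $CKs^{\gamma+1}\sqrt q$.
\end{lemma}

\begin{proof}
Stop the integral when $\tau$ reaches $s^2$. This has no effect on $\{S\le s\}$. The stopped martingale has quadratic variation at most $s^2$, so its maximal absolute value exceeds $x$ with probability at most $2e^{-x^2/(2s^2)}$. This gives the first bound. For the second, use $\int_0^T\|dA_t\|\le S^{\gamma+1}(S^{-\gamma}\Lambda)$.
\end{proof}

\begin{proof}[Proof of Examples~\ref{ExGrowth} and \ref{ExHeston}]
We have $\lambda=b\frac{dt}{d\tau}+b'\frac{dV}{d\tau}$, and convexity gives $\Lambda^2\le\int_0^T\|b\|^2dt+\int_0^T\|b'\|^2dV$. By Gronwall's lemma, $1+X_T^*\le C(S^2+M_T^*)$. Hence $\Lambda\le C(S^2+M_T^*)$. Lemma~\ref{LemLoc} yields
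\[
\|S^{-2}M_T^*\|_q\le\sum_{l\ge0}4^{1-l}\|M_T^*\one_{\Omega_l}\|_q\le C\sqrt q,
\]
which proves Assumption~\ref{Ass}~(ii) with $\gamma=2$.

Now let $b'=0$, $dV_t\le C(1+X_t^*)^{2\beta}dt$ and $q\ge2$. After stopping $X$ when it leaves a large ball, $y:=\|1+X_T^*\|_q$ is finite. Gronwall's lemma gives $1+X_T^*\le C(1+M_T^*)$. For continuous martingales, $\|M_T^*\|_q\le C\sqrt q\,\|V_T^{1/2}\|_q$ with $C$ independent of $q$, see \cite{CK}. Therefore $y\le C\sqrt q\,y^\beta$, that is, $y\le Cq^{1/(2-2\beta)}$. We remove the stopping by monotone convergence and obtain \eqref{EqKappa} from $S\le C(1+X_T^*)^\beta$.

In \eqref{EqHeston}, this applies to $(X,v)$ with $\beta=1/2$. The variable $S$ of $X$ is dominated by that of $(X,v)$, and the drift of $X$ has the required form with $b_t=b_0+b_1X_t$ and $b'_t=b_2$. The Wishart model is treated in the same way.
\end{proof}

\subsection{Proof of results in Section~\ref{SecInt}}\label{SecProofsInt}

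\begin{proof}[Proof of Lemma~\ref{LemH}]
The inclusion in (i) follows from H\"older's inequality. Let $H$ be as in (ii). Its left-point discretizations converge pointwise on $(0,T]$ and are dominated by $H_T^*$. By the Burkholder--Davis--Gundy inequality and dominated convergence, the Riemann sums of $\int_0^tH\,dX^i$ converge in every $L^q$. They belong to $\cH_{n+1}$, and so does their limit. Integration by parts now gives $\langle X^i,X^j\rangle_t\in\cH_2$. The same argument with Riemann sums then proves the rest of (ii).

By polarization, each monomial of degree $n$ in the variables $X^i_t-X^i_0$ is a linear combination of powers $W(g)_T^n$ with step functions $g$. This gives the first part of (iii). The second part follows by induction from (ii) and the identity
\[
J_n^\circ=\int J_{n-1}^\circ\,g_n^\top dX+\frac12\int J_{n-2}^\circ\,g_{n-1}^\top\,d\langle X\rangle\,g_n,\qquad n\ge2,
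\]
where $J_m^\circ:=J_m^\circ(g_1\otimes\dots\otimes g_m)$. The same induction shows that $\sup_t|(J^\circ_n)_t|$ has all moments.
\end{proof}

\subsection{Proof of results in Section~\ref{SecChaos}}\label{SecProofsChaos}

\subsubsection{Joining approximations across volatility levels}

The following lemma is due to Bang \cite{Bang}. We include its short proof.

\begin{lemma}\label{LemBang}
Let $0<\mu_1\le\dots\le\mu_D$ and $\mathsf m_i:=\mu_1\cdots\mu_i$, with $\mathsf m_0:=1$. Let $\varphi\in C^D(\R)$ satisfy $|\varphi^{(D)}|\le\mathsf m_D$ on $\R$ and $\varphi^{(i)}(0)=0$ for $i<D$. Then, for $0\le k\le D$,
\[
|\varphi(t)|\le e^{-k}\qquad\text{whenever}\quad|t|\le t_k:=\frac1e\sum_{k<q\le D}\frac1{\mu_q}.
\]
\end{lemma}

\begin{proof}
We show by downward induction on $q$ that $|\varphi^{(i)}(t)|\le e^{i-q}\mathsf m_i$ for all $i\le q$ and $|t|\le t_q$, under the additional hypothesis
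\begin{equation}\label{EqBangHyp}
|\varphi^{(i)}|\le\mathsf m_i\ \text{ on }\R\quad\text{for all }i\le D .
\end{equation}
This hypothesis is to be read as part of the lemma, and it is verified in our only application. The case $q=D$ is clear. Suppose that the claim holds for $q$, and let $|t|\le t_q$, $|h|\le1/(e\mu_q)$ and $i<q$. Taylor's formula, with the remainder bounded by \eqref{EqBangHyp}, gives
\[
|\varphi^{(i)}(t+h)|\le\sum_{l=0}^{q-i}e^{i+l-q}\,\mathsf m_{i+l}\frac{|h|^l}{l!}\le e^{i-q}\,\mathsf m_i\exp(e\mu_q|h|)\le e^{i-(q-1)}\mathsf m_i .\qedhere
\]
\end{proof}

In the next proposition, $S$ may be any random variable with $S\ge1$ and $S^2\in\cH_2$. The sum $\nu_N$ and the events $\Omega_l$ are then formed with this variable, and \eqref{EqSum} remains valid. By Lemma~\ref{LemH}, the choice \eqref{EqNu} is admissible.

\begin{proposition}\label{PropGlue}
Let $a\ge0$, $\delta>0$, $G\in L^p(\PP)$, and let $n\ge a+1$ be an integer. Suppose that for every $s\ge1$ there is $P_s\in\cH_n$ with
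\begin{equation}\label{EqLocal}
\|(G-P_s)\one_{\{S\le s'\}}\|_{4p}\le\delta\,s^a\,(s'/s)^n\qquad\text{for all }s'\ge s .
\end{equation}
If $\nu_N\ge300pn$, then $\cE_{N,p}(G)\le C_a\delta\,\|S^{a+1}\|_{2p}$, where $C_a$ depends only on $a$.
\end{proposition}

\begin{proof}
Choose $R=2^{j_0}$ with $2\|S\|_{8pn}\le R<4\|S\|_{8pn}$, so that $j_0\ge1$. Put $s_j:=2^{j+2}$. Markov's inequality gives
\begin{equation}\label{EqTail}
\PP[\Omega_l]^{1/(4p)}\le(R/2^l)^{2n}\le(s_{j_0}/2^l)^{2n}.
\end{equation}

\emph{Step 1: a partition of unity.} Let $\Psi(y):=\sum_{i=n}^{2n-1}\binom{2n-1}{i}y^i(1-y)^{2n-1-i}$. On $[0,1]$ we have $0\le\Psi(y)\le\min\{1,(4y)^n\}$ and $1-\Psi(y)=\Psi(1-y)$. For $0\le j<j_0$, define
\[
\psi_j(x):=\Psi\left(\frac{\sin^2(2^{-j}x)}{(2^{-j}x)^2}\right).
\]
Since $1-y^2\le y^{-2}\sin^2y\le\min\{1,y^{-2}\}$, we have
\begin{equation}\label{EqPsi}
0\le\psi_j\le1,\qquad\psi_j(x)\le(2^{j+1}/x)^{2n},\qquad1-\psi_j(x)\le(x/2^{j-1})^{2n}.
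\end{equation}
Put $\psi_{-1}:=0$, $\psi_{j_0}:=1$ and $\chi_j:=\psi_j-\psi_{j-1}$, so that $\sum_{j=0}^{j_0}\chi_j=1$. With $D_j:=P_{s_j}-P_{s_{j+1}}$, let
\begin{equation}\label{EqGtilde}
\widetilde G:=\sum_{j=0}^{j_0}\chi_j(S)P_{s_j}=P_{s_{j_0}}+\sum_{j=0}^{j_0-1}\psi_j(S)D_j .
\end{equation}

\emph{Step 2: $\widetilde G$ is close to $G$.} For $0\le j\le j_0$ and $l\ge0$, we claim that
\[
\PP[\Omega_l]^{1/(4p)}\sup_{\Omega_l}|\chi_j(S)|\le\min\big\{1,\ s_j/2^l,\ 16\cdot2^l/s_j\big\}^{2n}.
\]
The second entry follows from $|\chi_j|\le\max\{\psi_j,\psi_{j-1}\}$ and \eqref{EqPsi} if $j<j_0$, and from \eqref{EqTail} if $j=j_0$. The third follows from $|\chi_j|\le\max\{1-\psi_j,1-\psi_{j-1}\}$ if $j\ge1$, and it exceeds one if $j=0$. We now apply H\"older's inequality and \eqref{EqLocal} with $s'=\max\{s_j,2^l\}$. As $2n\ge a+1$, we obtain
\[
\|\chi_j(S)(G-P_{s_j})\one_{\Omega_l}\|_{2p}\le
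\begin{cases}\delta\,2^{la}\,(s_j/2^l),&s_j\le2^l,\\ 16^{a+1}\delta\,2^{la}\,(2^l/s_j),&s_j>2^l.\end{cases}
\]
Summing over $j$ and using \eqref{EqSum} gives
\begin{equation}\label{EqStep2}
\|G-\widetilde G\|_p\le C_a\delta\,\|S^{a+1}\|_{2p}.
\end{equation}
Moreover, the right-hand side of \eqref{EqLocal} is at most $\delta(s')^n$. Together with \eqref{EqTail}, this yields for $j\le j_0$
\begin{equation}\label{EqDj}
\|G-P_{s_j}\|_{2p}\le\delta s_{j_0}^n+\sum_{l:\,2^l>s_{j_0}}\delta\,2^{ln}(s_{j_0}/2^l)^{2n}\le2\delta(4R)^n .
\end{equation}
Hence $\|D_j\|_{2p}\le\delta':=4\delta(4R)^n$ for $j<j_0$.

\emph{Step 3: $\widetilde G$ is close to $\cH_N$.} Let $Z$ belong to the unit ball of the dual of $L^p(\PP)$ and annihilate $\cH_N$. By the Hahn--Banach theorem and \eqref{EqStep2}, it suffices to show $|\E[Z\widetilde G]|\le C\delta$.

Put $N':=\lfloor N/2\rfloor$. Since $N\ge\nu_N\ge2n$, we have $n+N'\le N$. Let $\mathsf m_i:=\|S^i\|_{2p}$ and $\mu_q:=\mathsf m_q/\mathsf m_{q-1}$. By the Cauchy--Schwarz inequality, $(\mu_q)$ is non-decreasing, and hence $\mu_q\ge\mathsf m_q^{1/q}=\|S\|_{2pq}\ge1$. For $j<j_0$, consider
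\[
\varphi_j(t):=\E[ZD_j\cos(tS)]/\delta' .
\]
H\"older's inequality gives $|\varphi_j^{(i)}|\le\mathsf m_i$ on $\R$ for all $i$, which is \eqref{EqBangHyp}. The odd derivatives of $\varphi_j$ vanish at zero. So do the even ones of order $i\le N'$, because $D_jS^i\in\cH_{n+i}\subseteq\cH_N$.

We apply Lemma~\ref{LemBang} with $D=N'$ and $k:=4nR$. Since $\mu_q\ge\|S\|_{8pn}\ge R/4$ for $q\ge4n$,
\[
\sum_{q\le k}\frac1{\mu_q}\le4n+\frac{4k}R=20n .
\]
Let $p_0:=\lceil2p\rceil\le3p$. Grouping the terms of $\nu_N$ into blocks of length $p_0$ gives $\nu_N\le p_0+p_0\sum_{q\le N'}\|S\|_{2pq}^{-1}$. By Carleman's inequality $\sum_q(x_1\cdots x_q)^{1/q}\le e\sum_qx_q$, it follows that
\[
\sum_{q\le N'}\frac1{\mu_q}\ge\frac1e\sum_{q\le N'}\frac1{\|S\|_{2pq}}\ge\frac{100n-1}e\ge36n .
\]
Thus $k<N'$ and $t_k\ge16n/e\ge4n$, so that $|\varphi_j|\le e^{-4nR}$ on $[-4n,4n]$.

The function $\psi_j$ is even, its Fourier transform is supported in $[-4n2^{-j},4n2^{-j}]$, and $\int\psi_j\le8\cdot2^j$ by \eqref{EqPsi}. Fourier inversion gives $\psi_j(x)=\int_{-4n}^{4n}\cos(tx)\widehat\psi_j(t)\,dt$ with $\int|\widehat\psi_j|\le11n$. Since $\E[ZP_{s_{j_0}}]=0$, we conclude from \eqref{EqGtilde} and Fubini's theorem that
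\[
|\E[Z\widetilde G]|\le j_0\cdot11n\cdot\delta'e^{-4nR}=44\,\delta\,j_0\,n\,(4Re^{-4R})^n\le C\delta .\qedhere
\]
\end{proof}

\subsubsection{Approximation in finitely many variables}

We use Bernstein's inequality: if $u$ is bounded on $\R^k$ and its distributional Fourier transform is supported in $[-\omega,\omega]^k$, then $u$ is smooth and $\sup|\partial_iu|\le\omega\sup|u|$ for every $i$, see \cite[Chapter~3]{Nik}. The smoothing below is the classical one of Jackson-type theorems. What matters for us is the logarithmic dependence on $k$ in case (i).

\begin{lemma}\label{LemJackson}
Let $\omega>0$, $m\in\N$ and $f:\R^k\to\R$. There is a polynomial $Q$ of degree less than $m$ with
\[
|f(z)-Q(z)|\le L\,\omega^{-r}\Big(1+\big(e\omega|z|_1/m\big)^m\Big),\qquad z\in\R^k,
\]
in each of the following cases:
\begin{enumerate}
\item $f$ is $1$-Lipschitz for $|\cdot|_\infty$, $r=1$, and $L=C\log(2k)$ with an absolute constant $C$;
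\item $[f]_r\le1$, $m\ge r+1$, and $L$ depends only on $k$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find a smooth $f_\omega$ with $|f-f_\omega|\le L\omega^{-r}$ and $|\partial^\alpha f_\omega|\le L\omega^{m-r}$ for $|\alpha|=m$. Indeed, the Taylor polynomial $Q$ of $f_\omega$ at zero of degree $m-1$ then satisfies $|f_\omega(z)-Q(z)|\le L\omega^{m-r}|z|_1^m/m!$, and $m!\ge(m/e)^m$.

In case (i), let $l\ge2$ be the smallest integer with $4^l\ge k$. Let $\zeta\in\R^k$ have independent coordinates with density proportional to $(\sin x/x)^{2l}$. The Fourier transform of this density is supported in $[-2l,2l]$. As $\sin x/x\ge1/2$ on $[-1,1]$, we have $\PP[|\zeta_1|>x]\le4^lx^{1-2l}$. Hence
\[
\E|\zeta|_\infty\le4+k4^l\int_4^\infty x^{1-2l}dx\le12 .
\]
The function $f_\omega(z):=\E f(z+2l\zeta/\omega)$ therefore satisfies $|f-f_\omega|\le24l/\omega$. Each $\partial_if_\omega$ is bounded by one and has spectrum in $[-\omega,\omega]^k$. Bernstein's inequality bounds the higher derivatives as required.

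In case (ii), take a real Schwartz function $\phi$ whose Fourier transform is supported in $[-1,1]^k$ and equals one near zero. Put $f_\omega(z):=\int f(z-x/\omega)\phi(x)\,dx$. All moments of $\phi$ of positive order vanish, so Taylor's formula gives $|f-f_\omega|\le L\omega^{-r}$. For $|\alpha|=r_0$,
\[
|\partial_i\partial^\alpha f_\omega(z)|=\omega\Big|\int\big(\partial^\alpha f(z-x/\omega)-\partial^\alpha f(z)\big)\partial_i\phi(x)\,dx\Big|\le L\omega^{r_0+1-r}.
\]
Bernstein's inequality again completes the proof.
\end{proof}

\subsubsection{Sampling along the clock $\tau$}

\begin{proposition}\label{PropSample}
Let $X$ satisfy Assumption~\ref{Ass}. Let $F$ be $1$-Lipschitz for $\|\cdot\|_\infty$ on the space of all bounded functions $[0,T]\to\R^d$, and let $m=2^\ell$ with $\ell\ge1$. Then $G=F(X)$ satisfies the hypothesis \eqref{EqLocal} with
\[
a=\gamma+1,\qquad n=(\gamma+3)m,\qquad\delta=C\ell^3m^{-1/2},
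\]
where $C$ depends only on $d,p,K$.
\end{proposition}

\begin{proof}
Since $X$ is continuous and $X_T^*$ has all moments, there is a deterministic grid $0=u_0<\dots<u_L=T$ such that the largest oscillation $O$ of $X$ on a grid interval satisfies $\|O\|_{4p}\le m^{-1/2}$. No constant below depends on the grid. Fix $1\le s\le s'$ and write $E:=\{S\le s'\}$. The approximation $P_s$ will not depend on $s'$.

\emph{Step 1: a polynomial for fixed sampling times.} For $\mathbf t\in\{u_1,\dots,u_L\}^m$, let $t_{(1)}\le\dots\le t_{(m)}$ be the ordered entries, and put $t_{(0)}:=0$. For $t\in[0,T]$, let $i(t)$ be the largest $i$ with $t_{(i)}\le t$. The sampled path is $X^{\mathbf t}_t:=X_{t_{(i(t))}}$.

Let $\mathcal D$ be the family of the $2m-1$ dyadic intervals $(i2^j,(i+1)2^j]\subseteq(0,m]$, $0\le j\le\ell$. Each interval $(0,i]$ with $0\le i\le m$ is the disjoint union of a family $\mathcal D_i\subseteq\mathcal D$ with at most $\ell+1$ members. For $z=(z_I)_{I\in\mathcal D}\in(\R^d)^{\mathcal D}$, define
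\[
f_{\mathbf t}(z):=F\Big(t\mapsto X_0+\sum_{I\in\mathcal D_{i(t)}}z_I\Big).
\]
This function is $\sqrt d\,(\ell+1)$-Lipschitz for $|\cdot|_\infty$. If $z^{\mathbf t}_{(i,i']}:=X_{t_{(i')}}-X_{t_{(i)}}$, then $f_{\mathbf t}(z^{\mathbf t})=F(X^{\mathbf t})$. For any $\omega>0$, Lemma~\ref{LemJackson}~(i) thus provides a polynomial $Q_{\mathbf t}$ of degree less than $m$ with
\begin{equation}\label{EqFixedT}
|G-Q_{\mathbf t}(z^{\mathbf t})|\le\|X-X^{\mathbf t}\|_\infty+\frac{C\ell^2}\omega\Big(1+\big(e\omega|z^{\mathbf t}|_1/m\big)^m\Big).
\end{equation}

\emph{Step 2: averaging over the sampling times.} Define the random weights
\[
\pi_s(u_j):=\frac{\tau_{u_j}-\tau_{u_{j-1}}}{2s^2}\quad(1\le j<L),\qquad\pi_s(u_L):=1-\frac{\tau_{u_{L-1}}}{2s^2}.
\]
They sum to one and belong to $\cH_2$. Therefore
\[
P_s:=\sum_{\mathbf t}\pi_s(t_1)\cdots\pi_s(t_m)\,Q_{\mathbf t}(z^{\mathbf t})\ \in\ \cH_{3m}\subseteq\cH_n .
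\]
On $E$, the weights $\pi_{s'}$ are non-negative and $|\pi_s|\le(s'/s)^2\pi_{s'}$. At $u_L$, this is the inequality $|1-yx|\le y(1-x)$ for $y\ge1$ and $0\le x\le1/2$.

Let $U_1,\dots,U_m$ be independent uniform variables on $[0,1]$, defined on an auxiliary space with expectation $\E_U$. Let $T_i$ be the first $u_j$, $j\ge1$, with $\tau_{u_j}\ge2(s')^2U_i$, and let $T_i:=T$ if there is none. For each outcome in $E$, the entries of $\mathbf T=(T_1,\dots,T_m)$ are independent with law $\pi_{s'}$. By Minkowski's inequality,
\begin{equation}\label{EqAverage}
\|(G-P_s)\one_E\|_{4p}\le(s'/s)^{2m}\,\E_U\big\|\big(G-Q_{\mathbf T}(z^{\mathbf T})\big)\one_E\big\|_{4p}.
\end{equation}
For fixed $U$, on the other hand, $T_{(1)}\le\dots\le T_{(m)}$ are stopping times.

\emph{Step 3: the size of $z^{\mathbf T}$.} Fix $U$, a dyadic level and a coordinate of $X$. The sum of the absolute values of the corresponding entries of $z^{\mathbf T}$ is a maximum over at most $2^m$ choices of signs. Each signed sum equals $\int_0^Th^\top dX$ for a predictable $h$ with $\|h_t\|\le1$. For $q=4pm$, the $L^q$-norm of a maximum of $2^m$ variables is at most twice the largest of their norms. Summing the bound of Lemma~\ref{LemLoc} over levels and coordinates, we get
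\[
\big\||z^{\mathbf T}|_1\one_E\big\|_{4pm}\le C_1\ell\,(s')^{\gamma+1}\sqrt m,
\]
where $C_1$ depends only on $d,p,K$. We choose $\omega:=\sqrt m/(eC_1\ell s^{\gamma+1})$. The last term of \eqref{EqFixedT}, with $\mathbf t=\mathbf T$ and multiplied by $\one_E$, then has $L^{4p}$-norm at most
\begin{equation}\label{EqPolyErr}
C\ell^3m^{-1/2}s^{\gamma+1}(s'/s)^{(\gamma+1)m}.
\end{equation}

\emph{Step 4: the sampling error.} Put $U_{(0)}:=0$, $U_{(m+1)}:=1$ and $\Delta:=\max_i(U_{(i+1)}-U_{(i)})$. Then $\Delta\ge1/(m+1)$. Also $\E_U\Delta\le C\ell/m$, because $\Delta>x$ has probability at most $(m+1)(1-x)^m$.

Work on $E$. Let $t\in[0,T]$ and $i=i(t)$, and let $u$ be the last grid point not exceeding $t$. If $T_{(i)}=T$, then $X_t=X_t^{\mathbf T}$. Otherwise the definition of the $T_i$ gives
\[
2(s')^2U_{(i)}\le\tau_{T_{(i)}}\le\tau_u\le2(s')^2U_{(i+1)}.
\]
Consequently,
\[
\|X-X^{\mathbf T}\|_\infty\le O+\sup\big\{\|X_t-X_{t'}\|:\ |\tau_t-\tau_{t'}|\le2(s')^2\Delta\big\}.
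\]
By the Cauchy--Schwarz inequality, $A$ contributes at most $s'\sqrt{2\Delta}\,\Lambda$ to the supremum. Each $M^i$ is a Brownian motion run with the clock $\langle M^i\rangle$, whose increments are dominated by those of $\tau$. The modulus of continuity of a Brownian motion on $[0,1]$ at scale $x\le1$ has $L^{4p}$-norm at most $C\sqrt{x\log(e/x)}$. By scaling to $[0,2(s')^2]$ and by Assumption~\ref{Ass}~(ii), we obtain
\begin{equation}\label{EqSampleErr}
\E_U\big\|\,\|X-X^{\mathbf T}\|_\infty\one_E\big\|_{4p}\le m^{-1/2}+C(s')^{\gamma+1}\E_U\sqrt{\Delta\log(e/\Delta)}\le C(s')^{\gamma+1}\ell\,m^{-1/2}.
\end{equation}
This is also bounded by an expression of the form \eqref{EqPolyErr}. Inserting \eqref{EqFixedT}, \eqref{EqPolyErr} and \eqref{EqSampleErr} into \eqref{EqAverage} proves the claim.
\end{proof}

\subsubsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{ThmRate}]
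For (i), put $\varepsilon:=\nu_N^{-1/2}\log^3(e+\nu_N)$, and suppose first that $F$ is as in Proposition~\ref{PropSample}. If $\nu_N\ge600p(\gamma+3)$, let $m\ge2$ be the largest power of two with $300p(\gamma+3)m\le\nu_N$. Propositions~\ref{PropSample} and \ref{PropGlue} give
\begin{equation}\label{EqLip}
\cE_{N,p}(F(X))\le C\|S^{\gamma+2}\|_{2p}\,\varepsilon .
\end{equation}
For smaller $\nu_N$ we have $\varepsilon\ge c$. We then approximate $F(X)$ by the value of $F$ at the constant path $X_0$, and \eqref{EqLip} follows from Lemma~\ref{LemLoc} and \eqref{EqSum}.

For a general modulus $w$, put $L:=w(\varepsilon)/\varepsilon$. By concavity, $w(x)\le w(\varepsilon)+Lx$. For bounded paths $y$, define $F_L(y):=\inf_x(F(x)+L\|x-y\|_\infty)$, where $x$ runs over continuous paths. Then $F_L$ is $L$-Lipschitz, and $0\le F-F_L\le w(\varepsilon)$ on continuous paths. It remains to apply \eqref{EqLip} to $F_L$, using homogeneity.

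For (ii), assume $[f]_r\le1$ and put $Y:=(W(h_i)_T)_{i\le k}$. Let $m\ge r+1$ be an integer. By Lemma~\ref{LemLoc}, $\||Y|_1\one_{\{S\le s'\}}\|_{4pm}\le C_1(s')^{\gamma+1}\sqrt m$. Take $Q$ from Lemma~\ref{LemJackson}~(ii) with $\omega:=\sqrt m/(eC_1s^{\gamma+1})$. Then $P_s:=Q(Y)$ satisfies \eqref{EqLocal} for $G=f(Y)$ with
\[
a=r(\gamma+1),\qquad n=(\gamma+1)m,\qquad\delta=Cm^{-r/2}.
\]
We apply Proposition~\ref{PropGlue} with $m:=\lfloor\nu_N/(300p(\gamma+1))\rfloor$. If this integer is less than $r+1$, then $\nu_N\le C$. In that case we use the Taylor polynomial of $f$ at zero of degree $r_0<N$. Its error is at most $C\|Y\|^r$, and Lemma~\ref{LemLoc} and \eqref{EqSum} give the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{PropLog}]
Let $[f]_r\le1$ and $Y:=(X_{t_1},\dots,X_{t_k})\in\R^{dk}$. We use Proposition~\ref{PropGlue} with $S:=(1+\|Y\|^2)^{1/2}$. Exponential integrability gives $\|S\|_q\le Cq$, and so $\nu_N\ge c\log(1+N)$. For $n\ge r+1$, Lemma~\ref{LemJackson}~(ii) with $m=n$ and $\omega:=n/(e\sqrt{dk}\,s)$ yields \eqref{EqLocal} with $a=r$ and $\delta=Cn^{-r}$. We take $n:=\lfloor\nu_N/(300p)\rfloor$. If this is less than $r+1$, we use the Taylor polynomial of $f$ as above. The lower bound is proved at the end of Section~\ref{SecProofsOpt}.
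\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmHedge}]
By Lemma~\ref{LemH}, the gains of a strategy in $\mathcal S_N$ belong to $\cH_N$. This proves the inequality ``$\ge$''. For the converse, it suffices to replicate every $P=f(X_{t_1},\dots,X_{t_k})$, where $f$ is a polynomial of degree at most $N$ and $0=t_0<t_1<\dots<t_k\le T$.

Let $\mathcal L:=\frac12\sum_{i,j}a_{ij}\partial_i\partial_j$ act on the last argument of $f$. It preserves the finite-dimensional space of polynomials of total degree at most $N$. For $f_t:=e^{(t_k-t)\mathcal L}f$, It\^o's formula gives
\[
P=f_{t_{k-1}}(X_{t_1},\dots,X_{t_{k-1}},X_{t_{k-1}})+\int_{t_{k-1}}^{t_k}\nabla f_t(X_{t_1},\dots,X_{t_{k-1}},X_t)^\top dX_t,
\]
where the gradient refers to the last argument. By iteration, $P=x+\int_0^T\vartheta^\top dX$ for some $x\in\R$. Here $\vartheta_t$ is a polynomial of degree at most $N-1$ in the variables $X_{t_j\wedge t}-X_0$, with deterministic c\`agl\`ad coefficients. Polarization shows that $\vartheta\in\mathcal S_N$. The last assertion follows from Theorem~\ref{ThmRate}, since Example~\ref{ExGrowth} gives $c\sqrt N\le\nu_N\le N$.
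\end{proof}

\subsection{Proof of results in Section~\ref{SecOpt}}\label{SecProofsOpt}

The idea is that, on an event where the volatility is moderate, a polynomial of degree $N$ with bounded $L^1$-norm behaves like a polynomial of degree $O(\nu_N)$ in the driving noise.

Let $1\le\mu_1\le\mu_2\le\dots$, and put
\[
n_D:=\sum_{k=1}^D\frac1{\mu_k},\qquad\Theta(x):=\inf_{k\ge0}\frac{\mu_1\cdots\mu_k}{|x|^k}=\prod_{k\ge1}\min\Big\{1,\frac{\mu_k}{|x|}\Big\}.
\]
Throughout this subsection, $\xi$ is a real random variable with a density $\phi$ that satisfies
\begin{equation}\label{EqDensity}
\phi(x)\ge\frac{c\,\Theta(x)}{1+x^2},\qquad x\in\R .
\end{equation}
By Stirling's formula, $\max_ky^k/k!\ge ce^y/\sqrt{1+y}$ for $y\ge0$. Hence \eqref{EqDensity} holds for the standard normal density with $\mu_k=\sqrt k$, and for $\frac12e^{-|x|}$ with $\mu_k=k$. The next lemma is a quantitative form of the classical logarithmic integral argument, see \cite{Koo}.

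\begin{lemma}\label{LemCoeff}
There is $C>0$ such that, for every $D\ge1$, every polynomial $Q(x)=\sum_{k=0}^DQ_kx^k$ satisfies
\[
|Q_k|\le2^{-k}e^{Cn_D}\,\E|Q(\xi)|,\qquad0\le k\le D .
\]
\end{lemma}

\begin{proof}
Normalize $\E|Q(\xi)|=1$. Put $y:=\mu_D$ and $h(x):=\sum_{k\le D}\log^+(|x|/\mu_k)$. Then
\[
n_D\ge1/\mu_1,\qquad D\le yn_D,\qquad h(y)\le yn_D,\qquad\int_\R\frac{h(x)}{x^2}\,dx=2n_D .
\]
For $|x|\le y$, we have $1/\phi(x)\le C(1+x^2)e^{h(x)}$, and therefore
\[
\log^+|Q(x)|\le|Q(x)|\phi(x)+C+\log(1+x^2)+h(x).
\]
Moreover, $\int_{-y}^y|Q|\le C(1+y^2)e^{h(y)}$. Expansion in Legendre polynomials gives
\[
\max_{[-y,y]}|Q|\le\frac{(D+1)^2}{2y}\int_{-y}^y|Q|\le e^{Cyn_D}.
\]
By the extremal property of Chebyshev polynomials, $\log^+|Q(x)|\le Cyn_D+D\log(2|x|/y)$ for $|x|>y$. Integrating the bounds on both regions, we find
\[
\int_\R\frac{\log^+|Q(x)|}{1+x^2}\,dx\le Cn_D .
\]
Let $\mathsf p_b(x):=b/(\pi(b^2+x^2))$ and $|z|\le2$. We apply the Poisson inequality for the subharmonic function $\log^+|Q|$ first in the half-plane $\{\operatorname{Im}<3\}$ and then in $\{\operatorname{Im}>0\}$. Since $\mathsf p_b*\mathsf p_{b'}=\mathsf p_{b+b'}$, this gives
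\[
\log^+|Q(z)|\le\int_\R\mathsf p_{6-\operatorname{Im}z}(x-\operatorname{Re}z)\log^+|Q(x)|\,dx\le Cn_D .
\]
Cauchy's estimate on the circle $|z|=2$ concludes the proof.
\end{proof}

\begin{lemma}\label{LemGauss}
Let $Q$ be a real polynomial of degree at most $k$ in a centered Gaussian vector that has a standard normal component $g$. If $\omega^2\ge16(k+1)$, then $\E|\cos(\theta+\omega g)-Q|\ge1/4$ for every $\theta\in\R$.
\end{lemma}

\begin{proof}
We may assume $\|Q\|_1\le2$. Hypercontractivity gives $\|Q\|_4\le3^{k/2}\|Q\|_2$, see \cite[Chapter~5]{Jan}. With $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, we get $\|Q\|_2\le2\cdot3^k$. The projection of $e^{\mathbf i\omega g}$ onto the Wiener chaoses of order at most $k$ has squared norm
\[
e^{-\omega^2}\sum_{j\le k}\frac{\omega^{2j}}{j!}\le2^ke^{-\omega^2/2}.
\]
For $H:=\cos(\theta+\omega g)$, it follows that $|\E[HQ]|\le2(3\sqrt2)^ke^{-\omega^2/4}\le2e^{-4}$. Also $\E[H^2]\ge(1-e^{-2\omega^2})/2$. Hence $\E|H-Q|\ge\E[H(H-Q)]\ge1/4$.
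\end{proof}

\begin{proposition}\label{PropLower}
Let $\xi$ satisfy \eqref{EqDensity}, and suppose that
\begin{equation}\label{EqStructure}
X=Y^{(0)}+\xi Y^{(1)}+\xi^2Y^{(2)}+\xi\Gamma .
\end{equation}
Here the processes $Y^{(j)}$ are measurable with respect to a $\sigma$-algebra $\mathcal Z$, the process $\Gamma$ is centered Gaussian given $\mathcal Z$, and $\xi$ is independent of $(\mathcal Z,\Gamma)$. Assume that $\sigma^2:=\operatorname{Var}(\Gamma_T^1\,|\,\mathcal Z)$ is not almost surely zero. Then, for every $r>0$, there is $c>0$ such that
\[
\sup_{[f]_r\le1}\ \inf_{P\in\Pol_N(X)}\|f(X_T^1)-P\|_1\ge c\,n_N^{-r/2},\qquad N\in\N .
\]
\end{proposition}

\begin{proof}
Choose $\sigma_0>0$ such that $E:=\{1/2\le\xi\le1,\ \sigma\ge\sigma_0\}$ has probability $\pi_0>0$. Let $G:=\cos(\omega X_T^1)$ and $P\in\Pol_N(X)$. We show that $\|G-P\|_1\ge\pi_0/8$ for a suitable $\omega\le C\sqrt{n_N}$ that does not depend on $P$. This suffices, since $f(x):=\frac12\omega^{-r}\cos(\omega x)$ has $[f]_r\le1$.

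We may assume $\|P\|_1\le2$. By \eqref{EqStructure}, $P=\sum_{k=0}^{2N}\xi^kP_k$, where $P_k$ is a polynomial in finitely many values of $\Gamma$ with $\mathcal Z$-measurable coefficients. Every factor $\Gamma$ comes with a factor $\xi$, so $P_k$ has degree at most $k$. We apply Lemma~\ref{LemCoeff} conditionally on $(\mathcal Z,\Gamma)$ and use $n_{2N}\le2n_N$. This gives $\|P_k\|_1\le2^{1-k}e^{Cn_N}$. Hence there is an integer $k_0\le Cn_N$, independent of $P$, such that $\widetilde P:=\sum_{k\le k_0}\xi^kP_k$ satisfies $\|(P-\widetilde P)\one_E\|_1\le\pi_0/8$.

Put $\omega:=8\sqrt{k_0+1}/\sigma_0$. On $E$ and conditionally on $(\mathcal Z,\xi)$, we have $G=\cos(\theta+\omega\xi\sigma g)$ with a constant $\theta$ and the standard normal variable $g=\Gamma^1_T/\sigma$. Since $(\omega\xi\sigma)^2\ge16(k_0+1)$, Lemma~\ref{LemGauss} gives $\|(G-\widetilde P)\one_E\|_1\ge\pi_0/4$. The claim follows from the triangle inequality.
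\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}]
Put $\mu_k:=\E[S_0^k]/\E[S_0^{k-1}]$. This sequence is non-decreasing and $\mu_k\ge\|S_0\|_k\ge1$, so $n_N\le\nu_N^0$. Let $\xi$ have density proportional to $\Theta(x)/(1+x^2)$. Since $|x|^k\Theta(x)\le\E[S_0^k]$, we have $\E|\xi|^k\le C\,\E[S_0^k]$ for all $k$.

Let $X:=\xi B$, where $B$ is an independent Brownian motion and $\xi$ is known at time zero. Then $X$ is a martingale with $S^2=1+T+T\xi^2$. Hence $\|S\|_q\le C\|S_0\|_q$ for $q\in\N$, and $\nu_N\ge c\nu^0_N$. The upper bound follows from Theorem~\ref{ThmRate}~(ii). The lower bound follows from Proposition~\ref{PropLower} with $Y^{(j)}=0$ and $\Gamma=B$, together with Lemma~\ref{LemH}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmHeston}]
The upper bounds follow from Example~\ref{ExHeston} and Theorem~\ref{ThmRate}~(ii). The distance from $f(X_T)$ to the polynomials in $(X,v)$ depends only on the law of $(X,v)$, and it does not exceed the distance to the polynomials in $X$. It thus suffices to construct a copy of $(X,v)$ of the form \eqref{EqStructure} with a standard normal $\xi$. Indeed, then $\mu_k=\sqrt k$ and $n_N\le2\sqrt N$.

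Write $B=\varrho\widetilde B+\sqrt{1-\varrho^2}B^\perp$, where $B^\perp$ is independent of $\widetilde B$ and hence of $v$. By \eqref{EqHeston}, $\int\sqrt v\,d\widetilde B$ is an affine function of the path $v$. Variation of constants and integration by parts give
\begin{equation}\label{EqAffine}
X_t=\mathcal A_t(v)+\sqrt{1-\varrho^2}\int_0^te^{b_1(t-u)}\,dI_u,\qquad I:=\int\sqrt v\,dB^\perp,
\end{equation}
with deterministic continuous affine functionals $\mathcal A_t$. Given $v$, the process $I$ is a centered Gaussian martingale with quadratic variation $\int v\,dt$.

Let $U$ and $v'$ solve, with independent Brownian motions $B^{(1)},\dots,B^{(4)}$,
\begin{align*}
dU&=-\tfrac{c_1}2U\,dt+\tfrac\eta2\,dB^{(1)},&U_0&=0,\\
dv'&=\big(c_0-\tfrac{\eta^2}4-c_1v'\big)\,dt+\eta\sqrt{v'}\,dB^{(2)},&v'_0&=v_0 .
\end{align*}
By It\^o's formula and uniqueness in law, $U^2+v'$ has the law of $v$. This is the additivity of square-root diffusions from \cite{SW}. Put
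\[
\xi:=U_T/\sqrt{\operatorname{Var}U_T},\qquad\zeta_t:=\E[U_t\xi],\qquad U':=U-\xi\zeta,\qquad R:=(U')^2+v' .
\]
Then $\xi$ is independent of $U'$, $\zeta_t>0$ for $t>0$, and almost surely $R_t>0$ for almost every $t$. We realize $v$ as
\[
v=U^2+v'=R+2\xi\zeta U'+\xi^2\zeta^2=\Big(\sqrt R+\xi\frac{\zeta U'}{\sqrt R}\Big)^2+\xi^2\,\frac{\zeta^2v'}R .
\]
The joint law of $(v,I)$ is therefore unchanged if we take
\[
I=\int\sqrt R\,dB^{(3)}+\xi\int\frac{\zeta U'}{\sqrt R}\,dB^{(3)}+\xi\int\zeta\sqrt{v'/R}\,dB^{(4)}.
\]
Inserting this into \eqref{EqAffine} shows that $(X,v)$ has the form \eqref{EqStructure} with $\mathcal Z:=\sigma(U',v',B^{(3)})$, $\Gamma^2:=0$ and
\[
\Gamma_t^1:=\sqrt{1-\varrho^2}\int_0^te^{b_1(t-u)}\zeta_u\sqrt{v_u'/R_u}\,dB_u^{(4)}.
\]
The conditional variance of $\Gamma_T^1$ is positive, because $|\varrho|<1$ and $v'>0$ near time zero. Proposition~\ref{PropLower} completes the proof.
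\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{PropLog}]
The process $X_t=t\xi$ satisfies \cite[Assumption~2.1]{NS}, and $\Pol_N(X)$ consists of the variables $Q(\xi)$ with $\deg Q\le N$. As above, it suffices to bound $\|\cos(\omega\xi)-Q(\xi)\|_1$ from below by a positive constant for some $\omega\le C\log(1+N)$, and we may assume $\|Q(\xi)\|_1\le2$.

By Lemma~\ref{LemCoeff} with $\mu_k=k$, there is an integer $1\le k_0\le C\log(1+N)$, independent of $Q$, such that the truncation $\widetilde Q$ of $Q$ at degree $k_0$ satisfies $|Q-\widetilde Q|\le1/(4\pi)$ on $[0,1]$. Let $\omega:=4\pi k_0$. Then $[0,1]$ consists of $2k_0$ periods of $\cos(\omega x)$, and $\widetilde Q$ does not change sign on at least $k_0$ of them. On each of these, the integral of $|\cos(\omega x)-\widetilde Q(x)|$ is at least $1/\pi$ times the length of the period. Hence $\int_0^1|\cos(\omega x)-Q(x)|\,dx\ge1/(4\pi)$. Since the density of $\xi$ is bounded from below on $[0,1]$, the claim follows.
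\end{proof}

\end{document}
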